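\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Wh}{\mathrm{Wh}}
\newcommand{\inte}{\mathrm{int}\,}

\title{\textbf{\Large Semiflows with the same globally stable equilibrium on a manifold are homotopic---\textit{if} you add one state}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a point of a manifold be globally asymptotically stable (GAS) under two continuous semiflows, which need not come from vector fields. We show that, after appending the scalar equation $\dot y=-y$ to both, they are homotopic through semiflows that keep the equilibrium GAS. In every dimension $n\geq 6$, there is a manifold on which this fails without the extra state. On $\R^n$, the extra state is not needed when $n\leq 3$, when each semiflow has a flow box somewhere, or when $n\geq5$ and each has a positive-time map that is injective on some open set. Neither is it needed for uniformly GAS semiflows on an infinite-dimensional Hilbert space.
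\end{abstract}

\section{Introduction}
Conley asked how far his index determines a continuation class \cite[p.~83]{Con78}. For attractors, one version of this question is whether two systems that stabilize the same set can be deformed into each other without losing stability on the way. Jongeneel \cite[Thm.~3.6]{Jon26} showed that they can, through semiflows, when the set is a globally asymptotically stable (GAS) equilibrium of two locally Lipschitz vector fields on a manifold of dimension $n\neq5$. The conclusion of that theorem concerns semiflows, whereas its hypothesis concerns vector fields. This suggests the following question, which for $\R^n$ is Open problem~3 in \cite{Jon26}.

\medskip
\noindent\textbf{Question:} \textit{If a point is GAS under two arbitrary continuous semiflows, are they homotopic through semiflows that keep this point GAS?}
\medskip

On manifolds, we show that the answer is negative and that exactly one extra state repairs it.
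\begin{enumerate}[(1)]
\item On every manifold, of any dimension, the answer is positive once $\dot y=-y$, with $y\in\R$, is appended to both semiflows (Theorem~\ref{thm:one}).
\item For every $n\geq6$, there is a smooth $n$-manifold with a point that is GAS under infinitely many semiflows, no two of which are homotopic in this sense (Theorem~\ref{thm:counter}). This manifold is not $\R^n$.
\item On $\R^n$, the answer is positive as it stands for $n\leq3$. For larger $n$, it suffices that each semiflow is regular on \textit{some} non-empty open set, however small. Here, regular means generated by a locally Lipschitz vector field or, if $n\geq5$, merely injective for some positive time (Theorem~\ref{thm:Rn} and Corollary~\ref{cor:somewhere}). This includes all continuous flows when $n\neq4$.
\item On normed spaces, and for uniformly GAS semiflows, the homotopy in (1) is explicit and depends continuously on parameters. On an infinite-dimensional Hilbert space it needs no extra state (Theorem~\ref{thm:normed}).
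\end{enumerate}
We do not settle the Question on $\R^n$, $n\geq4$, without the extra state, for semiflows that are irregular everywhere. Section~\ref{sec:conclusion} states precisely what remains.

\subsection{Related work}
Wilson \cite{Wil67} showed that level sets of smooth Lyapunov functions are homotopy spheres. Gr\"une, Sontag and Wirth \cite{GSW99} used this to turn asymptotic stability into exponential stability by a change of coordinates. Stability preserving homotopies were constructed in \cite{JS24} under a convexity assumption and in \cite{Jon26} without it. The linearization theorem of Kvalheim and Sontag \cite{KS25} removes the restriction $n\neq5$, and \cite{Jon25} adapts that theorem to vector fields with a discontinuity at the equilibrium.

The strongest results for vector fields that we know of are due to Kvalheim \cite{Kva25}. The space of smooth GAS vector fields on $\R^n$ is path-connected and simply connected for $n\neq4,5$, and weakly contractible for $n\leq3$. Its path-connectedness for $n=5$ would imply the smooth four-dimensional Poincar\'e conjecture.

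All of these works rely on a smooth Lyapunov function. A continuous flow need not have one \cite[Sec.~7]{FP19}.

\paragraph{Notation}
Manifolds are topological, Hausdorff, second countable, of dimension $n\geq1$ and, unless a boundary is mentioned, without boundary. Normed spaces are real, with norm $|\cdot|$. On any of them, $\kappa^t(x):=e^{-t}x$ is the \textit{canonical flow}. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. We write AR, ANR and ENR for absolute, absolute neighbourhood and Euclidean neighbourhood retracts. The labels (T1)--(T8) refer to known results, which are stated in Appendix~\ref{sec:app}.

\subsection{Dynamical systems}
A \textit{semiflow} on a space $M$ is a continuous map $\varphi:\R_{\geq0}\times M\to M$ with $\varphi^0=\id$ and $\varphi^{t+t'}=\varphi^t\circ\varphi^{t'}$. Orbits may merge and need not be differentiable. Appending $\dot y=-y$ gives the semiflow $\varphi\times\kappa$ on $M\times\R$. A \textit{family} $(\varphi_\lambda)_{\lambda\in\Lambda}$, over a metric space $\Lambda$, is always jointly continuous in $(\lambda,t,x)$. We often suppress $\lambda$.

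\subsection{Stability}
An equilibrium $p$ is GAS when it is Lyapunov stable and attracts every orbit. A family on a normed space is \textit{uniformly GAS} (UGAS) when there is a single $\beta\in\mathcal{KL}$ with $|\varphi_\lambda^t(x)|\leq\beta(|x|,t)$ for all $\lambda,t,x$.

\begin{definition}[Stability preserving homotopies]
On a manifold, $\varphi\simeq\psi$ means that $\varphi$ and $\psi$ are the ends of a family over $[0,1]$ in which every member renders $p$ GAS. For UGAS families over $\Lambda$, it means that they are the ends of a UGAS family over $\Lambda\times[0,1]$.
\end{definition}

A \textit{gauge} on a manifold is a continuous proper function $\rho:M\to\R_{\geq0}$ with $\rho^{-1}(0)=\{p\}$. A \textit{Lyapunov function} is a gauge $V$ with $V(\varphi^t(x))<V(x)$ for all $x\neq p$ and $t>0$. Its existence implies that $p$ is GAS. For UGAS families on a normed space, we take $\rho=|\cdot|$ and replace properness by bounds $|x|\leq V(x)\leq b(|x|)$, with $b\in\mathcal K_\infty$ independent of $\lambda$.

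The next two constructions are classical. We need them with parameters.

\begin{lemma}[Lyapunov functions]\label{lem:V}
Consider a family on a manifold, with $\Lambda$ compact and $p$ GAS under every member, or a UGAS family on a normed space. Then
\begin{equation}\label{equ:V}
V_\lambda(x):=\sup_{t\geq0}\,(2-e^{-t})\,\rho(\varphi^t_\lambda(x))
\end{equation}
is a jointly continuous family of Lyapunov functions. On $\R^n$, with $p=0$, a family of the first kind is UGAS.
\end{lemma}
\begin{proof}
In the first case, fix $\lambda_0$ and $r>\varepsilon>0$. Choose $\eta\in(0,\varepsilon)$ such that $\rho\circ\varphi^t_{\lambda_0}<\varepsilon$ on $\{\rho\leq\eta\}$ for all $t$. By stability and compactness, there is a $T>0$ with $\rho\circ\varphi^T_{\lambda_0}<\eta$ on $\{\rho\leq r\}$. Up to time $T$, both inequalities persist for $\lambda$ near $\lambda_0$. By iteration, $\rho\circ\varphi^t_\lambda<\varepsilon$ holds on $\{\rho\leq\eta\}$ for $t\geq0$, and on $\{\rho\leq r\}$ for $t\geq T$. As $\Lambda$ is compact, stability, boundedness and attraction are uniform in $\lambda$. On $\R^n$, this is equivalent to a $\mathcal{KL}$ bound, as in \cite[Prop.~2.5]{LSW96}.

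In both cases, \eqref{equ:V} is therefore a locally uniform limit of maxima over compact intervals, and hence continuous. We have $V\geq\rho$ and, in the UGAS case, $V(x)\leq2\beta(|x|,0)$. For $x\neq p$ the supremum is attained. Since $2-e^{-t}$ is strictly increasing, $V$ decreases strictly along orbits.
\end{proof}

\begin{lemma}[Changing the clock]\label{lem:clock}
Let $\varphi$ be a family as in Lemma~\ref{lem:V} and let $V$ be any jointly continuous family of Lyapunov functions for it. There is a stability preserving homotopy of families, which only reparametrizes orbits, from $\varphi$ to a family $\psi$ with $V\circ\psi^t=e^{-t}V$.
\end{lemma}
\begin{proof}
For $x\neq p$, let $T(x)\in(0,\infty]$ be the time at which its orbit reaches $p$. Set
\[
\theta_s(x,t):=(1-s)t+s\ln\frac{V(x)}{V(\varphi^t(x))},\qquad 0\leq t<T(x).
\]
For $s\in(0,1]$, the map $\theta_s(x,\cdot)$ is an increasing homeomorphism onto $\R_{\geq0}$. Define $\varphi_s^u(x):=\varphi^t(x)$, where $\theta_s(x,t)=u$. Also set $\varphi_s^u(p):=p$ and $\varphi_0:=\varphi$. As $\theta_s$ is additive along orbits, the semigroup law holds.

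At points $(\lambda,s,u,x)$ with $\varphi_s^u(x)\neq p$, continuity follows because $\theta$ is continuous and strictly increasing in $t$. At $x=p$, it follows from $V\circ\varphi_s^u\leq V$. The remaining case is $s=0$ and $u\geq T(x)$. For any $t'<T(x)$, the inequality $\theta_s(x,t')<u$ then persists nearby. So nearby values of $V(\varphi^u_s(x))$ are bounded by nearby values of $V(\varphi^{t'}(x))$, and these are arbitrarily small for $t'$ close to $T(x)$.

Each $\varphi_s$ has $V$ as a Lyapunov function, and $\psi:=\varphi_1$ is as required. Finally, if $\theta_s(x,t)=u$, then $t\geq u$ or $V(\varphi^t(x))\leq e^{-u}V(x)$. In the UGAS case this gives $|\varphi_s^u(x)|\leq\max\{\beta(|x|,u),e^{-u}b(|x|)\}$.
\end{proof}

\section{Further comments on related work}
The proofs in \cite{GSW99,Jon26,KS25} identify a level set of $V$ with a sphere. The following well-known example shows that this is impossible in our setting.

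\begin{example}[Level sets that are not manifolds]\label{ex:cone}
Let $n\geq5$ and let $L$ be the suspension of a homology $(n-2)$-sphere that is not simply connected. Then $L$ is not a manifold. Still, the open cone over $L$ is homeomorphic to $\R^n$, by the double suspension theorem \cite{Dav86}. The cone point is GAS under the flow along the cone lines. Every positive level set of every Lyapunov function is homeomorphic to $L$, so this flow is not conjugate to $\kappa$.\hfill$\circ$
\end{example}

For semiflows, even the state space need not be Euclidean. Geodesic contraction renders any point of a complete CAT(0) manifold GAS, and such a manifold need not be homeomorphic to $\R^n$ \cite{DJ91}. Closely related are Isbell's free deformation retractions, see \cite{Gor21} and the references therein.

Several ideas below are borrowed. Radial rescaling comes from \cite{GSW99}, and the use of the stable homeomorphism theorem from \cite{Jon26}. Lemmas~\ref{lem:fold} and~\ref{lem:zoom} are relatives of Alexander's trick, which Kvalheim adapted to smooth Lyapunov functions \cite[Lem.~1]{Kva25}. The last case of Theorem~\ref{thm:Rn} is modelled on the re-embedding of crumpled cubes \cite{Dav77}. Using torsion to distinguish two boundaries of one open manifold goes back to Milnor \cite{Mil61} and Stallings \cite{Sta65}.

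\section{Stability preserving homotopies on normed spaces}\label{sec:normed}
The idea is to leave the level sets alone. We first make the norm decay almost exactly like $e^{-t}$, so that only the angular motion is unknown. The extra state then gives us room to fold the unknown dynamics onto a ray, where there is no angular motion.

Call a semiflow $\psi$ on a normed space \textit{$\delta$-exponential} when
\[
e^{-t-\delta}|x|\leq|\psi^t(x)|\leq e^{-t+\delta}|x|\qquad\text{for all }t,x.
\]

\begin{lemma}[Almost exact decay]\label{lem:delta}
Let $\varphi$ be a UGAS family on a normed space. There are $\delta$-exponential families $\psi_\delta$, jointly continuous in $\delta\in(0,1]$, such that:
\begin{enumerate}[(i)]
\item $\varphi\simeq\psi_1$;
\item there is a jointly continuous $W$ with $W\circ\psi_1^t=e^{-t}W$ and $|x|\leq W(x)\leq e|x|$;
\item cones that are forward invariant under $\varphi$ are so under $\psi_\delta$, and $\psi_\delta=\kappa$ on every ray on which $\varphi=\kappa$.
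\end{enumerate}
\end{lemma}
\begin{proof}
Take $V$ from \eqref{equ:V} and $b(r):=2\beta(r,0)+2r$. Since $b(r)\geq2r$, the iterates $b^k(1)$, $k\in\mathbb Z$, tend to $0$ and to $\infty$. Hence the increasing affine bijection $[1,b(1)]\to[1,e]$ extends to an $\alpha\in\mathcal K_\infty$ with $\alpha(b(r))=e\,\alpha(r)$.

For $\gamma\in\mathcal K_\infty$, let $T_\gamma(x):=\gamma(|x|)x/|x|$, with $T_\gamma(0):=0$. Conjugation by $T_{(1-s)\id+s\alpha}$ is a UGAS homotopy from $\varphi$ to $T_\alpha\varphi T_\alpha^{-1}$. The latter has the Lyapunov function $W:=\alpha\circ V\circ T_\alpha^{-1}$, and $|x|\leq W(x)\leq e|x|$. Lemma~\ref{lem:clock}, applied to $W$, yields a family $\psi_1$ that satisfies (i) and (ii) and is therefore $1$-exponential. With $\gamma(r):=r^\delta$, the family $\psi_\delta^t:=T_\gamma\psi_1^{t/\delta}T_\gamma^{-1}$ is $\delta$-exponential.

Radial maps and changes of clock preserve invariant cones. On a ray where $\varphi=\kappa$, we have $V=|\cdot|$, because $(2-e^{-t})e^{-t}\leq1$. So $W=|\cdot|$ there, and (iii) follows.
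\end{proof}

Let $E$ be a normed space. Give $E\times\R$ the norm $|x|+|y|$ and let $H:=\{y\geq0\}$. Write its points as $z=R\cdot((1-|u|)\omega,u)$, with $R=|z|$, $u\in[-1,1]$ and $|\omega|=1$. For $a\in[0,1]$, define a semiflow by
\[
\chi_a^t:(R,u,\omega)\mapsto\big(e^{-t}R,\ \min\{1,e^{at}(1+u)-1\},\ \omega\big).
\]
These semiflows form a UGAS family with $\chi_0=\kappa$.

\begin{lemma}[Folding a half-space]\label{lem:fold}
Fix $a\in[0,1]$. Let $\Phi_\delta$ be $\delta$-exponential families on $E\times\R$, jointly continuous in $\delta\in(0,1]$. Suppose that $H$ is forward invariant, and that orbits starting outside $H$ follow $\chi_a$ until they reach $H$. Then $\Phi_1\simeq\kappa$.
\end{lemma}
\begin{proof}
Let $k_\delta$ be the homeomorphism that keeps $R$ and $\omega$, and acts on $u$ by the piecewise affine map with $-1\mapsto-1$, $0\mapsto1-\delta$ and $1\mapsto1$. Then $k_1=\id$, and $k_\delta(H)$ is the cone $\{u\geq1-\delta\}$. Outside $H$, the map $k_\delta$ multiplies $1+u$ by $2-\delta$. So orbits of $\Psi_\delta:=k_\delta\Phi_\delta k_\delta^{-1}$ follow $\chi_a$ until they reach this cone, which is forward invariant under both semiflows.

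A point of the cone with norm $R$ lies within $2\delta R$ of $(0,R)$. As $\Psi_\delta$ is $\delta$-exponential, it follows that
\[
|\Psi_\delta^t(z)-\chi_a^t(z)|\leq\big(2\delta e^\delta+(e^\delta-1)+2\delta\big)e^{-t}|z|\leq10\,\delta\,e^{-t}|z|.
\]
Thus $\Psi_0:=\chi_a$ extends $\Psi_\delta$ continuously to $\delta=0$, and $\Phi_1\simeq\chi_a\simeq\chi_0$.
\end{proof}

To apply this lemma, we let the extra state move first and the original state second. Given a semiflow $\psi$ and a continuous $w\geq0$ that vanishes exactly at $p$, set $\ell:=\ln(1+|y|/w(x))$, with $\ell:=\infty$ for $x=p$. Define
\[
B[\psi,w]^t(x,y):=\Big(\psi^{\max\{0,t-\ell\}}(x),\ \sgn(y)\max\big\{0,\,e^{-t}(|y|+w(x))-w(x)\big\}\Big).
\]
In words, $x$ rests while $|y|+w(x)$ decays like $e^{-t}$. At time $\ell$ we have $y=0$, and $\psi$ takes over.

\begin{lemma}[One state at a time]\label{lem:turn}
Let $\psi$ be a family as in Lemma~\ref{lem:V}, with jointly continuous Lyapunov functions $W$ such that $W\circ\psi^t=e^{-t}W$. Then $\psi\times\kappa\simeq B[\psi,W]$.
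\end{lemma}
\begin{proof}
Take $w=W$. For $s\in[0,1]$, put $m:=\max\{(1-s)t,\,t-\ell\}$ and
\[
\Phi_s^t(x,y):=\Big(\psi^m(x),\ \sgn(y)\big(e^{-t}(|y|+W(x))-e^{-m}W(x)\big)\Big).
\]
For $x\neq p$, this map replaces $\ell$ by $\max\{0,\ell-st\}$, which gives the semigroup law. The factor after $\sgn(y)$ is non-negative and vanishes for $y=0$, so $\Phi$ is continuous where $x\neq p$. It is continuous where $x=p$ because $W(\psi^m(x))\leq W(x)$ and the second component is within $W(x)$ of $e^{-t}y$. For every $s$, the function $W(x)+|y|$ decays exactly like $e^{-t}$. Finally, $\Phi_0=\psi\times\kappa$ and $\Phi_1=B[\psi,W]$.
\end{proof}

\begin{theorem}[Normed spaces]\label{thm:normed}
Let $\varphi$ be a UGAS family on a normed space $E$.
\begin{enumerate}[(i)]
\item On $E\times\R$ we have $\varphi\times\kappa\simeq\kappa$, the right-hand side being the constant family.
\item If $E$ is an infinite-dimensional Hilbert space, then $\varphi\simeq\kappa$.
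\end{enumerate}
\end{theorem}
\begin{proof}
(i) Lemmas~\ref{lem:delta} and~\ref{lem:turn} give $\varphi\times\kappa\simeq\psi_1\times\kappa\simeq B[\psi_1,W]$. The functions $w_s:=(1-s)W+s|\cdot|$ satisfy $|x|\leq w_s(x)\leq e|x|$. Hence $B[\psi_1,w_s]$ is a UGAS homotopy to $B[\psi_1,|\cdot|]$, with continuity verified as in Lemma~\ref{lem:turn}.

Now set $\Phi_\delta:=B[\psi_\delta,|\cdot|]$. While $y\neq0$, the norm $R$ decays exactly like $e^{-t}$, so $\Phi_\delta$ is $\delta$-exponential. For $y<0$, the state $x$ rests, so $1+u=|x|/R$ grows like $e^t$. That is, $\Phi_\delta$ follows $\chi_1$ there. As $H$ is forward invariant, Lemma~\ref{lem:fold} applies.

(ii) We rotate the extra state away. Give $E\times\R$ its Hilbert norm and fix an orthonormal sequence $e_1,e_2,\dots$ in $E$. Let $J_1:E\times\R\to E$ be the isometric isomorphism with $(0,1)\mapsto e_1$ and $(e_i,0)\mapsto e_{i+1}$ that is the identity on the orthogonal complement of the sequence. For $\sigma\in[k,k+1]$, let $J_\sigma$ be $J_k$ followed by the rotation of $\mathrm{span}\{e_k,e_{k+1}\}$ through the angle $(\sigma-k)\pi/2$, from $e_{k+1}$ towards $e_k$.

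Then $J_\sigma(e_i,0)=e_i$ for $\sigma\geq i+1$. Hence $J_\sigma(x,0)\to x$ and $J_\sigma^{-1}x\to(x,0)$ as $\sigma\to\infty$, for every $x$. Since the $J_\sigma$ are isometries, the UGAS family $J_\sigma(\varphi\times\kappa)J_\sigma^{-1}$ extends, jointly continuously, to $\sigma=\infty$, with value $\varphi$. By (i), $\varphi\simeq J_1(\varphi\times\kappa)J_1^{-1}\simeq J_1\kappa J_1^{-1}=\kappa$.
\end{proof}

By Lemma~\ref{lem:V}, part (i) contracts every compact family of semiflows that render $0\in\R^n$ GAS. This holds for every $n$ and uses no manifold topology.

\section{Stability preserving homotopies on $\R^n$}\label{sec:Rn}
Without an extra state, the room for folding has to be found inside $\R^n$. We will see that an arbitrarily small regular piece of the dynamics provides it.

\begin{definition}[Flow boxes]
A semiflow on an $n$-manifold $M$ \textit{has a flow box} when there are a continuous $j:\R^{n-1}\to M$ and an $\eta>0$ such that $(z,t)\mapsto\varphi^t(j(z))$ is injective on $\R^{n-1}\times[0,\eta]$.
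\end{definition}

\begin{theorem}[No extra state on $\R^n$]\label{thm:Rn}
Let $0\in\R^n$ be GAS under a semiflow $\varphi$. Then $\varphi\simeq\kappa$ in each of the following cases:
\begin{enumerate}[(a)]
\item $n\leq3$;
\item $\varphi$ has a flow box;
\item $n\geq5$, and some positive level set of some Lyapunov function has a non-empty, relatively open subset that is locally contractible.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. Given a Lyapunov function $V$, write
\[
N_c:=\{V\leq c\},\qquad U_c:=\{V<c\},\qquad L_c:=\{V=c\}.
\]
A \textit{slab} is a set $\{a<V<b\}$ with $0<a<b\leq\infty$.

\begin{lemma}[Sublevel sets]\label{lem:sub}
Let $V$ be a Lyapunov function for a semiflow on an $n$-manifold $M$, and let $c>0$.
\begin{enumerate}[(i)]
\item $M$ and $U_c$ are contractible, $N_c$ is a compact AR, and every slab has the homology of $\Sp^{n-1}$.
\item $L_c$ is the frontier of $N_c$ and is a homology $(n-1)$-manifold. For $n\leq3$, it is a sphere.
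\item If $M=\R^n$, then $U_c$ is homeomorphic to $\R^n$. If also $n\geq3$, then so is $\Sp^n\setminus N_c$, where $\Sp^n=\R^n\cup\{\infty\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:clock}, we may assume that $V\circ\varphi^t=e^{-t}V$.

(i) Letting $t\to\infty$ contracts $M$, $U_c$ and $N_c$. The maps
\begin{equation}\label{equ:ret}
d^u(x):=\varphi^{u\ln\max\{1,V(x)/c\}}(x),\qquad u\in[0,1],
\end{equation}
form a strong deformation retraction of $M$ onto $N_c$. So $N_c$ is a contractible ENR, and hence an AR. By duality, $M\setminus N_a$ has the homology of $\Sp^{n-1}$. It is homotopy equivalent to $\{a<V<b\}$, since both deformation retract onto $\{a<V\leq m\}$ for $a<m<b$.

(ii) For $x\in L_c$, the semiflow also contracts $N_c\setminus\{x\}$. Thus $H_*(N_c,N_c\setminus\{x\})=0$, so $x$ is not an interior point of $N_c$, and (T4) applies. For $n=1$, $N_c$ is an interval. For $n=2,3$, $L_c$ is a closed manifold by (T4), and hence a retract of a thin slab around it. By (i) it is connected, and for $n=3$ it has $H_1(L_c)=0$. So it is a sphere.

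(iii) For $n\leq2$, use (T1). Let $n\geq3$. The map $\varphi^t$ is properly homotopic to the identity. It therefore restricts to a proper map of degree one,
\[
\varphi^t:\{V>e^ta\}\to\{V>a\},
\]
between connected manifolds. Such a map is surjective on $\pi_1$. It is also homotopic to the inclusion, which for large $t$ factors through the simply connected complement of a round ball. Hence $\{V>a\}$ is simply connected, and so is every slab.

Slabs form neighbourhood bases of the ends of $U_c$ and of $\Sp^n\setminus N_c$. So both sets are simply connected at infinity. The second one is simply connected, and it is acyclic by Alexander duality, so it is contractible. Now apply (T1).
\end{proof}

For any homeomorphism $g$ of $(\R^n,0)$, we have $g\kappa g^{-1}\simeq\kappa$. Indeed, reflections commute with $\kappa$, so we may assume that $g$ preserves orientation. Then (T2) gives an isotopy to the identity, which fixes $0$ after a translation.

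Call a semiflow $\varphi$ on $M$ \textit{trivial} when $h\varphi h^{-1}\simeq\kappa$ for some homeomorphism $h:(M,p)\to(\R^n,0)$. By the above, this then holds for every such $h$.

\begin{lemma}[Zooming in]\label{lem:zoom}
Let $V$ be a Lyapunov function for a semiflow $\varphi$ on $(\R^n,0)$, and let $c>0$.
\begin{enumerate}[(i)]
\item $\varphi$ is trivial if and only if its restriction to $U_c$ is.
\item For $n\geq3$, $\R^n/N_c$ is homeomorphic to $\R^n$, and $\varphi$ is trivial if and only if the semiflow it induces on $\R^n/N_c$ is.
\item Let $X$ be a space homeomorphic to $\R^n$ that contains $U_c$ as an open subset. Let $0$ be GAS under a semiflow $\varphi'$ on $X$ that agrees with $\varphi$ on $U_c$. Then $\varphi$ is trivial if and only if $\varphi'$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:sub}, we may apply Lemma~\ref{lem:tube} to $\{(s,x):sV(x)<c\}$. It gives a continuous family of homeomorphisms $h_s:\R^n\to\{sV<c\}$. After precomposing with translations, $h_s(0)=0$. The images are forward invariant, so $h_s^{-1}\varphi h_s$ is a stability preserving homotopy. Its ends are conjugate to $\varphi$ and to $\varphi|_{U_c}$.

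(ii) Set $V(\infty):=\infty$. In the same way, we obtain homeomorphisms $h_s:\R^n\to\{V>sc\}\subset\Sp^n$ with $h_s(0)=\infty$. Let $\iota(v):=v/|v|^2$. Define $q_s:\R^n\to\R^n$ as $0$ on $N_{sc}$ and as $\iota\circ h_s^{-1}$ elsewhere. The map $(s,x)\mapsto(s,q_s(x))$ is continuous, since $|h_s^{-1}(x)|\to\infty$ as $(s,x)$ approaches $\{V=sc\}$. It is proper and surjective, and hence a quotient map.

As $N_{sc}$ is forward invariant, $\varphi_s^t\circ q_s:=q_s\circ\varphi^t$ defines a family of semiflows. The function $\max\{0,V-sc\}$ descends to a Lyapunov function for $\varphi_s$. Finally, $q_0$ is a homeomorphism, while $q_1$ identifies $\R^n/N_c$ with $\R^n$.

(iii) Choose gauges on $\R^n$ and $X$ that agree near $0$. The two functions \eqref{equ:V} then have the same small sublevel sets. Apply (i) to both semiflows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Rn}]
There are five steps. Step (i) proves (a), and Step (ii) proves (b). For (c), we replace the exterior of a sublevel set by a region with a flow box. Step (iii) builds the new state space, Step (iv) shows that it is a manifold, and Step (v) shows that it is $\R^n$. We abbreviate $N:=N_1$, $U:=U_1$ and $L:=L_1$.

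(i) Let $n\leq3$, so that $L$ is a sphere. Attach $L\times[0,\infty)$ to $N$ along $L=L\times\{0\}$ and call the result $X$. Let $\varphi'$ slide down this collar at unit speed and then follow $\varphi$. By (T3), $N\cup L\times[0,1]$ is a ball. We can therefore identify $(X,0)$ with $(\R^n,0)$ such that $\varphi'$ follows $\kappa$ until it reaches the closed unit ball, which is forward invariant. For $s\in(0,1]$, the conjugate semiflows $s\,\varphi'^{\,t}(x/s)$ are within $2s$ of $\kappa^t(x)$. Letting $s\to0$ shows that $\varphi'$ is trivial. By Lemma~\ref{lem:zoom}(iii), so is $\varphi$.

(ii) Suppose that $\varphi$ has a flow box. By (a), we may assume that $n\geq4$. Choose $a,b$ with $V(\varphi^\eta(j(0)))<a<b<V(j(0))$. After rescaling $z$, these inequalities hold at $j(z)$ for all $|z|<2$. For $v\in(a,b)$, let $F(z,v)$ be the point where the orbit of $j(z)$ meets $L_v$. The map $F$ is continuous and injective, and hence an open embedding.

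Let $Q:=U_b/N_a$. By Lemma~\ref{lem:zoom}(i) and (ii), the latter applied with $V/(b-V)$ on $U_b$, the space $Q$ is homeomorphic to $\R^n$, and it suffices to show that the induced semiflow on $Q$ is trivial. By Lemma~\ref{lem:clock}, we may assume that its Lyapunov function $W:=\max\{0,V-a\}/(b-V)$ decays exactly like $e^{-t}$.

In the sphere $Q\cup\{\infty\}$, the flow box now runs from $\infty$ all the way to the equilibrium $0$. Let
\[
T:=F\big(\{|z|\leq1\}\times(a,b)\big)\cup\{0,\infty\}.
\]
Identify the disc $\{|z|\leq1\}$ with the lower half of the unit sphere of $\R^{n-1}\times\R$. Then $F(z,v)\mapsto W(F(z,v))\,z$ extends to a homeomorphism from $T$ onto $\{y\leq0\}\cup\{\infty\}$, and it conjugates the semiflow to $\kappa$. The boundary sphere of $T$ is locally flat, except possibly at $0$ and $\infty$. By (T3), the closure of the complement of $T$ is a ball. Coning thus extends the homeomorphism to all of $Q\cup\{\infty\}$.

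We have obtained a conjugate semiflow on $\R^{n-1}\times\R$ that equals $\kappa$ on $\{y\leq0\}$. The half-space $H$ is forward invariant. Indeed, if an orbit lies in $\{y<0\}$ at all times in $(t_0,t_1]$, then it follows $\kappa$ during that interval, so it also lies in $\{y<0\}$ at time $t_0$. Lemma~\ref{lem:delta}, followed by Lemma~\ref{lem:fold} with $\chi_0$, shows that the semiflow is trivial.

(iii) Assume (c). After scaling $V$, there is a non-empty, connected, locally contractible set $O$ that is open in $L$. By Lemma~\ref{lem:sub}, $O$ is an ENR homology $(n-1)$-manifold. The set $N':=U\cup O$ is open in $N$, and hence an ENR. Gluing along $O=O\times\{0\}$ gives the connected ENR
\[
Y:=N'\cup\big(O\times[0,1)\big).
\]
At $x\in O$, both pieces have vanishing local homology. By Mayer--Vietoris, $H_k(Y,Y\setminus\{x\})\cong H_{k-1}(O,O\setminus\{x\})$. So $Y$ is a homology $n$-manifold.

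Quinn's index (T6) satisfies $i(O)=i(O\times(0,1))=i(Y)=i(U)=1$. As $n-1\geq4$, there are an $(n-1)$-manifold $P$ and a cell-like map $r:P\to O$. Set
\[
X:=N'\cup_r\big(P\times[0,1)\big),
\]
where $(q,0)$ is identified with $r(q)$. This is an ENR. The natural map $X\to Y$ is cell-like, and it is one-to-one over $N'$. By (T5), $X$ and $Y$ have the same local homology at points of $O$. As $X\setminus O$ is a manifold, $X$ is a connected homology $n$-manifold with $i(X)=1$.

Let $\varphi'$ slide down $P\times[0,1)$ at unit speed and then follow $\varphi$. This semiflow renders $0$ GAS and agrees with $\varphi$ on $U$.

(iv) By (T6), $X$ is a manifold once we verify the disjoint discs property. Let $f_1,f_2:D^2\to X$ and let $\delta>0$. Denote by $h:X\to[0,1)$ the height, which vanishes on $N'$. Choose a compact subsurface $D_i\subseteq\{h\circ f_i<\delta\}$ that is a neighbourhood of $f_i^{-1}(N')$, and whose frontier $\Gamma_i$ is a properly embedded compact $1$-manifold in $D^2$. On $\Gamma_i$, write $f_i=(\gamma_i,h_i)\in P\times(0,\delta)$.

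By the disjoint arcs property (T6), the maps $r\gamma_1$ and $r\gamma_2$ have arbitrarily close approximations with disjoint images. Lifting these approximately, by (T5), gives homotopies $\gamma_i^u:\Gamma_i\to P$ with $\gamma_i^0=\gamma_i$, whose tracks have $r$-images of diameter below $\delta$, and such that
\begin{equation}\label{equ:disjoint}
r\gamma_1^1(\Gamma_1)\cap r\gamma_2^1(\Gamma_2)=\emptyset.
\end{equation}
Define $f_i'$ as $f_i$ outside $D_i$ and as $\varphi'^{\,\delta}\circ f_i$ on $D_i$. Join the two parts across a thin band inserted along $\Gamma_i$, by concatenating the three homotopies
\[
(\gamma_i^u,h_i),\qquad\varphi'^{\,u\delta}(\gamma_i^1,h_i),\qquad\varphi'^{\,\delta}(\gamma_i^{1-u},h_i),\qquad u\in[0,1].
\]
Since $r$ is proper, $(q,h)\to r(q)$ as $h\to0$, uniformly for $r(q)$ in a compact set. So $f_i'$ is as close to $f_i$ as we like when $\delta$ is small and the band is thin.

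The first homotopy has positive height, as does $f_i$ outside $D_i$. The third homotopy lies in $U$, as does $\varphi'^{\,\delta}(f_i(D_i))$. The second one meets $O$ exactly in $r\gamma_i^1(\Gamma_i)$. By \eqref{equ:disjoint}, the images of $f_1'$ and $f_2'$ intersect in a compact subset of the manifold $X\setminus O$. As $n\geq5$, general position removes this intersection by an arbitrarily small change.

(v) The manifold $X$ is contractible, by Lemmas~\ref{lem:V} and~\ref{lem:sub}. By (T5), it is properly homotopy equivalent to $Y$. We claim that $Y$ is properly homotopy equivalent to $U$.

Choose a continuous $w:L\to[0,1]$ with zero set $L\setminus O$. Let $Z$ be its graph and let
\[
\widehat N:=\big(N\times\{0\}\big)\cup\{(x,t):x\in L,\ 0\leq t\leq w(x)\}.
\]
Then $\widehat N\setminus Z$ is homeomorphic to $Y$. The compact set $\widehat N$ deformation retracts vertically onto $N$. This gives contractibility, as well as local contractibility at points of $L\setminus O$. Near other points, $\widehat N$ looks like $Y$ or like $O\times(0,1]$. So $\widehat N$ is an AR. Sliding down and then following $\varphi$ pushes $\widehat N$ off $Z$ instantly, just as $\varphi$ pushes $N$ off $L$.

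Extend the homeomorphism $Z\to L$ and its inverse to maps between the ARs $\widehat N$ and $N$. Push the value at each $x$ for a time equal to the distance from $x$ to $Z$, respectively to $L$. The new maps send complement to complement, so they restrict to proper maps between $\widehat N\setminus Z$ and $U$. Their composites are homotopic to the identity relative to $Z$ and $L$. Push these homotopies in the same way, with the time multiplied by $u(1-u)$ at stage $u$. They then restrict to proper homotopies, which proves the claim.

By Lemma~\ref{lem:sub}(iii), $X$ is therefore simply connected at infinity, and by (T1) it is homeomorphic to $\R^n$. Any chart of $P\times\{\frac12\}$ gives a flow box for $\varphi'$. So $\varphi'$ is trivial by (b), and $\varphi$ is trivial by Lemma~\ref{lem:zoom}(iii).
\end{proof}

\begin{corollary}[Regularity somewhere suffices]\label{cor:somewhere}
Let $0\in\R^n$ be GAS under a semiflow $\varphi$, and let $G\subseteq\R^n$ be non-empty and open. Then $\varphi\simeq\kappa$ in each of the following cases:
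\begin{enumerate}[(i)]
\item on $G$, the semiflow is generated by a locally Lipschitz vector field;
\item $n\neq4$ and $\varphi^\eta$ is injective on $G$ for some $\eta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The vector field does not vanish on $G\setminus\{0\}$. A small transverse disc gives a flow box, by uniqueness of solutions.

(ii) We may assume that $n\geq5$. Pick $x\in G$ with $\varphi^\eta(x)\neq0$, let $c:=V(\varphi^{\eta/2}(x))$, and shrink $G$ around $x$ until $V>c$ on $G$. The map $\varphi^{\eta/2}|_G$ is injective, and hence a homeomorphism onto an open set $G'$. Define $\pi:G'\to L_c$ by applying its inverse and then flowing forward to $L_c$. This map fixes the non-empty set $G'\cap L_c$, which is thus a retract of the open set $\pi^{-1}(G')$. So Theorem~\ref{thm:Rn}(c) applies.
\end{proof}

Part (i) contains \cite[Prop.~3.2]{Jon26}, and part (ii) covers Example~\ref{ex:cone}.

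\section{Stability preserving homotopies on manifolds}
We now turn to general manifolds, with no assumption on the semiflows beyond continuity.

\begin{theorem}[One extra state suffices]\label{thm:one}
Let $M$ be an $n$-manifold and let $p\in M$ be GAS under the semiflows $\varphi_1$ and $\varphi_2$. Then $\varphi_1\times\kappa$ and $\varphi_2\times\kappa$ are homotopic through semiflows on $M\times\R$ that render $(p,0)$ GAS. If $n\leq3$, then already $\varphi_1\simeq\varphi_2$.
\end{theorem}
\begin{proof}
Take a Lyapunov function for $\varphi_1$. By Lemma~\ref{lem:sub}, $M$ is contractible, and $M\setminus N_c$ is connected if $n\geq2$. In that case, the complement of $N_c\times[-c,c]$ in $M\times\R$ is the union of the two contractible open sets $\{\pm y>c\}\cup((M\setminus N_c)\times\R)$, whose intersection is connected. This complement is therefore simply connected. By (T1), $M\times\R$ is homeomorphic to $\R^{n+1}$, and this also holds for $n=1$.

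By Lemmas~\ref{lem:V}, \ref{lem:clock} and~\ref{lem:turn}, each $\varphi_i\times\kappa$ is homotopic to a semiflow of the form $B[\psi,W]$. Near a point $(x,1)$, such a semiflow keeps $x$ fixed and strictly decreases $y$. So a small chart of $M\times\{1\}$ gives a flow box. By Theorem~\ref{thm:Rn}(b), both $\varphi_i\times\kappa$ are trivial. They are trivial with respect to the same homeomorphism, and hence homotopic.

For $n=3$, the set $\{V\geq c\}$ deformation retracts onto the sphere $L_c$, so $M$ is simply connected at infinity. Thus $M$ is homeomorphic to $\R^n$ whenever $n\leq3$, and Theorem~\ref{thm:Rn}(a) applies.
\end{proof}

\begin{theorem}[The extra state can be necessary]\label{thm:counter}
Let $C$ be a compact, contractible, smooth $n$-manifold with boundary $\Sigma$, where $n\geq6$. Let $M:=C\cup\Sigma\times[0,\infty)$ and $p\in\inte C$. For every $\tau$ in the Whitehead group $\Wh(\pi_1\Sigma)$, there is a semiflow $\varphi_\tau$ on $M$ that renders $p$ GAS, such that
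\[
\varphi_\tau\simeq\varphi_{\tau'}\quad\Longleftrightarrow\quad\tau=\tau'.
\]
For every $n\geq6$, one can choose $C$ such that this group is infinite.
\end{theorem}
\begin{proof}
Step (i) constructs $\varphi_\tau$. Step (ii) assigns a torsion to the large sublevel sets of any Lyapunov function, and Step (iii) shows that it is constant along homotopies. Step (iv) chooses $C$.

(i) By (T8), there is an $h$-cobordism $W_\tau$ on $\Sigma$ with torsion $\tau$. The compact manifold $C_\tau:=C\cup W_\tau$ is contractible. By (T8) again, we can identify $M$, relative to $C$, with $C_\tau$ plus an infinite collar.

By the theorem of Ancel and Guilbault (T8), $C_\tau$ is the mapping cylinder of some $g:\partial C_\tau\to[0,1]$. Hence
\[
M\cong\big(\partial C_\tau\times[0,\infty)\big)\cup_g[0,1],
\]
where $(z,0)$ is identified with $g(z)$, and $C_\tau$ is the part at height at most $1$. Let $\varphi_\tau$ lower the height at unit speed, then run along the arc $[0,1]$ towards $0$ at unit speed, and stop there. This rule respects the identifications, so it defines a continuous semiflow. A Lyapunov function $V_\tau$ is given by $(z,h)\mapsto h+g(z)$, and by the identity on the arc. After conjugating by a homeomorphism with compact support in $\inte C_\tau$, the equilibrium is $p$. For $c\geq3$, the set $\{V_\tau\leq c\}$ is $C_\tau$ plus a closed collar.

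(ii) Let $V$ be a Lyapunov function for any semiflow that renders $p$ GAS, and let $c>\max_CV$. Put $K:=N_c\setminus\inte C$. The deformation \eqref{equ:ret} moves points only within $\{V\geq c\}$. So it restricts to a deformation retraction of $\Sigma\times[0,\infty)$ onto $K$. It follows that $K$ is a compact ANR, however wild $L_c$ may be, and that the inclusion $\Sigma\to K$ is a homotopy equivalence. By (T7), this inclusion has a torsion $\tau(K)\in\Wh(\pi_1\Sigma)$. For $V_\tau$ and $c\geq3$, the set $K$ is $W_\tau$ plus a collar, so $\tau(K)=\tau$.

(iii) Suppose that $\varphi_\tau\simeq\varphi_{\tau'}$. Lemma~\ref{lem:V} provides a continuous family $V_s$ of Lyapunov functions along the homotopy. The Lyapunov functions of a fixed semiflow form a convex set. So, after pausing the homotopy at both ends, we may assume that the family starts at $V_\tau$ and ends at $V_{\tau'}$.

Fix $c\geq3$ above all values of all $V_s$ on $C$. Let $K_s$ and $d_s^u$ be as in Step (ii), and put $r_s:=d_s^1$. By Lemma~\ref{lem:clock}, $d_s^u(x)$ is continuous in $(s,u,x)$. Moreover, $r_sd_s^u=r_s$, and all $K_s$ lie in one compact set.

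Fix $s$. For $s'$ near $s$, consider
\[
f:=r_s|_{K_{s'}}:K_{s'}\to K_s,\qquad f':=r_{s'}|_{K_s}:K_s\to K_{s'}.
\]
On $K_s$, the homotopy $r_sd_{s'}^u$ joins $\id$ to $ff'$. As $s'\to s$, it converges uniformly to the constant homotopy. On $K_{s'}$, the homotopy $r_{s'}d_s^u$ joins $\id$ to $f'f$. Its image under $f$ is $r_sr_{s'}d_s^u$. As $s'\to s$, this converges uniformly on compact sets to $r_sr_sd_s^u=r_s$, which does not depend on $u$.

Thus, for every $\varepsilon>0$, the map $f$ is an $\varepsilon$-equivalence once $s'$ is close enough to $s$. By Ferry's theorem (T7), it then has zero torsion. As $f$ is the identity on $\Sigma$, we get $\tau(K_{s'})=\tau(K_s)$. So $\tau(K_s)$ is locally constant in $s$, and $\tau=\tau'$.

(iv) Let $G=\mathrm{SL}_2(\mathbb F_5)$ be the fundamental group of the Poincar\'e sphere. By (T8), we can choose $C$ with $\pi_1\Sigma=G$. This group has nine irreducible real representations and seven irreducible rational ones. Hence $\Wh(G)$ has rank two.
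\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
For equilibria on manifolds, the vector fields in \cite[Thm.~3.6]{Jon26} cannot simply be replaced by semiflows. They can be at the price of one stable state. The following problems remain.

\medskip
\noindent Open problem 1: \textit{decide whether $\varphi\simeq\kappa$ for the semiflows on $\R^n$ that Theorem~\ref{thm:Rn} leaves out.} A counterexample must have $n\geq4$ and no flow box. If $n\geq5$, then no non-empty open part of any positive level set of any Lyapunov function can be locally contractible.

\medskip
\noindent Open problem 2: \textit{decide whether the torsion in Theorem~\ref{thm:counter} is a complete invariant, and whether the extra state is ever needed for $n=4,5$.}

\medskip
\noindent Open problem 3: \textit{determine for which $n$ all compact families of GAS semiflows on $\R^n$ contract without an extra state.}

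\appendix
\section{Results from geometric topology}\label{sec:app}
Homology has integer coefficients. A \textit{homology $n$-manifold} is a finite-dimensional, locally compact metric space with the local Borel--Moore homology of $\R^n$. For ENRs, singular homology gives the same notion. A map $f:X\to Y$ is an \textit{$\varepsilon$-equivalence} when there are a map $f':Y\to X$ and homotopies $ff'\sim\id$ and $f'f\sim\id$ whose tracks, measured in $Y$, have diameter below $\varepsilon$. A \textit{cell-like map} between ENRs is a proper surjection whose fibres contract in each of their neighbourhoods.

\begin{enumerate}[(T1)]
\item A contractible $n$-manifold is homeomorphic to $\R^n$ if $n\leq2$, or if $n\geq3$ and it is simply connected at infinity. This combines work of Stallings, Siebenmann, Freedman, Perelman and others, see \cite{Gui16}.

\item Every orientation-preserving homeomorphism of $\R^n$ is isotopic to the identity through homeomorphisms \cite{Kir69,Qui82}.

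\item A locally flat $(n-1)$-sphere in $\Sp^n$ bounds a ball on each side (Brown's Schoenflies theorem \cite[Ch.~2]{DV09}). For $n\geq4$, local flatness may fail at finitely many points \cite{Kir68}. For $n\leq3$, let $L$ be any $(n-1)$-sphere in $\Sp^n$ and let $N$ be the closure of a complementary domain. Then $N$ with an exterior collar $L\times[0,1]$ is a ball. For $n=3$, this is the Hosay--Lininger theorem \cite{Lin65}.

\item Suppose that the local homology of an ENR is, at each point, either zero or that of $\R^n$. Then the points of the first kind, if any, form a homology $(n-1)$-manifold \cite{Mit90}. Second countable homology manifolds of dimension at most two are manifolds \cite[Thm.~V.16.32]{Bre97}.

\item A cell-like map between ENRs is a proper homotopy equivalence over every open subset of its target, and it is an $\varepsilon$-equivalence for every $\varepsilon>0$ \cite{Lac77}.

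\item A connected ENR homology manifold $X$ has an index $i(X)\in\mathbb Z$. It equals $1$ for manifolds, is unchanged on passing to connected open subsets, and is multiplicative under products. If $\dim X\geq4$ and $i(X)=1$, then $X$ is the cell-like image of a manifold of the same dimension \cite{Qui87}. If moreover $\dim X\geq5$ and $X$ has the \textit{disjoint discs property}, then $X$ is a manifold (Edwards' theorem \cite{Dav86,DH07}). This property says that any two maps $D^2\to X$ can be approximated by maps with disjoint images. The analogous \textit{disjoint arcs property}, for maps of compact $1$-complexes, holds whenever $\dim X\geq3$ \cite[\S26]{Dav86}.

\item Whitehead torsion extends to homotopy equivalences between compact ANRs. It is additive under composition and vanishes for homeomorphisms \cite{Cha76,Wes77}. For every compact ANR $K$, there is an $\varepsilon>0$ such that every $\varepsilon$-equivalence from a compact ANR to $K$ has zero torsion \cite{Fer77}.

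\item On a closed, connected, smooth manifold $\Sigma$ of dimension at least five, every element of $\Wh(\pi_1\Sigma)$ is the torsion of an $h$-cobordism $W$ \cite[\S11]{Mil66}. Attaching an infinite collar to the far end of $W$ gives $\Sigma\times[0,\infty)$, relative to $\Sigma$ \cite{Sta65}. Every compact contractible manifold of dimension at least five is homeomorphic to the mapping cylinder of a map from its boundary to $[0,1]$ \cite{AG95}. For $n\geq6$, the fundamental group of any homology $3$-sphere is that of the boundary of a compact, contractible, smooth $n$-manifold \cite{Ker69}. For finite $G$, the rank of $\Wh(G)$ is the number of irreducible real representations minus the number of irreducible rational ones (Bass, see \cite[\S6]{Mil66}).
\end{enumerate}

The smooth version of the last lemma is known \cite{Mei02}. We include a proof in the topological setting.

\begin{lemma}[Families of open cells]\label{lem:tube}
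Let $M$ be an $n$-manifold and let $\Omega\subseteq[0,1]\times M$ be open, with every slice $\Omega_s$ homeomorphic to $\R^n$. Then there is a slice-preserving homeomorphism $[0,1]\times\R^n\to\Omega$.
\end{lemma}
\begin{proof}
Call a continuous, injective, slice-preserving map $[0,1]\times\R^n\to\Omega$ a \textit{tube}. Tubes are open embeddings, by invariance of domain. Let $B_R$ be the closed ball of radius $R$. By the Schoenflies theorem, any embedding $\R^n\to\R^n$ agrees on $B_2$ with a homeomorphism. Precompose both with an isotopy that shrinks $\R^n$ into $B_2$ and fixes $B_1$. This joins them by a path of embeddings that is constant on $B_1$.

We first show that every compact $K\subset\Omega$ lies in a tube. For each $s$, choose an embedding $f:\R^n\to\Omega_s$ with relatively compact image and $K_s\subset f(\inte B_1)$. The same $f$ works for nearby $s$. So $[0,1]$ splits into finitely many closed intervals, on each of which one embedding works.

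Let $s$ be a common endpoint, with embeddings $f$ and $f'$. Choose a relatively compact open cell in $\Omega_s$ that contains both images. Inside this cell, move $f$ and $f'$, relative to $B_1$, to homeomorphisms onto the cell. Run these paths in short intervals to the left and right of $s$. The two homeomorphisms differ by a homeomorphism of $\R^n$, with which we precompose everything to the right of $s$. Doing so at each endpoint gives a tube that contains $K$.

Next, let $f$ be a tube, let $R>0$, and let $K\subset\Omega$ be compact. Take a tube $g$ that contains $K$ and $f([0,1]\times B_{R+2})$. By the Schoenflies theorem and isotopy extension \cite{EK71}, the embeddings $g_s^{-1}f_s$ agree on $B_R$ with a continuous family of homeomorphisms $h_s$ of $\R^n$. Then $g_sh_s$ is a tube that contains $K$ and agrees with $f$ on $[0,1]\times B_R$.

Repeat this along a compact exhaustion of $\Omega$. Choose radii that tend to infinity and are so large that each compact set, once covered, remains covered. The tubes stabilize on compact sets, and their limit is a surjective tube.
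\end{proof}

\end{document}
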